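# The Value of a Reset in Weakly-Driven Quantum Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pauli channel learning with constant quantum memory rests on deciding whether a stream of diagonal qubit states is unbiased or has bias at least $\varepsilon$. A recent protocol (arXiv:2509.07702) does this with a weakly-driven quantum walk whose pointer is reset many times. We determine what these resets are worth. Consider a $d$-level memory that reads $N$ samples, keeps no other record, and undergoes at most $r$ non-unital steps. Fix $d\ge2$ and $r$, and let $\varepsilon\le1/4$ and $N\varepsilon^2\ge1$. If one error probability is at most $1/2$, the least possible value of the other is $\Theta((N\varepsilon^2)^{-k})$, where $k=(r+1)(d-2)+1$. Each reset therefore buys exactly $d-2$ powers of the sample size. For one memory qubit and a single alternative bias $\varepsilon\le1/10$, we also find the constants. For every $N$ and every prior, a constant-angle walk without resets minimizes the Bayes error over all time-dependent channels, up to a factor $1+O(\sqrt\varepsilon)$.

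## I. Introduction

Learning the noise of a quantum device is a first step toward correcting it, and the cost of this task depends strongly on the available quantum memory. Chen and Gong [1] showed that, at fixed precision, logarithmically many ancillas suffice to estimate all eigenvalues of an $n$-qubit Pauli channel with polynomially many measurements. Their protocol concatenates many queries before each measurement. Wang, Xiao, Li, Wu, and Chen [2] reduced the memory to a constant. Their key subroutine, the weakly-driven quantum walk, detects a small bias by letting each sample turn a pointer qubit through a small angle.

That subroutine consumes a resource besides qubits and queries. The samples heat the pointer, and Ref. [2] argues that non-unitary resets are needed to remove the entropy. To reach error $e^{-\gamma}$ at bias $\varepsilon$, it uses $\Theta(\gamma/\varepsilon^2)$ resets and $\Theta(\gamma^2/\varepsilon^4)$ queries. This suggests a question that, to our knowledge, has not been asked: how much accuracy does one reset buy?

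Earlier work on testing with finite memory mostly counts states. A time-invariant classical automaton needs $\Omega(1/\varepsilon)$ states to detect the bias [3], although a clock allows a constant number [4]. Aaronson and Drucker [5] used a rotating qubit as an analog counter. They obtained a constant gap between the hypotheses and amplified it by adding states. One memory qubit can discriminate two pure states optimally [6], and for special pairs of channels it gives doubly exponential error decay [7]. Neither result covers weakly biased mixed states. Fresh qubits have been studied as a resource against hardware noise [8, 9], whereas our hardware is perfect and only the data are random. Closest in spirit is Zhou's comparison of unital and general controls in metrology [10], which concerns the scaling of the Fisher information.

In this work, we find the optimal order of error decay for every fixed memory dimension $d$ and number of resets $r$. For $\varepsilon\le1/4$, with the other error held at most $1/2$, the order is $(r+1)(d-2)+1$. The lower bound allows arbitrary time-dependent interactions between sample and memory. The matching algorithm handles all biases above the threshold at once. With a qutrit, it reaches error $e^{-\gamma}$ using $O(\gamma)$ resets and $O(\gamma^2/\varepsilon^2)$ queries.

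For $d=2$ the order does not depend on $r$, and we prove a much sharper statement. Against a single weak alternative, the plain walk of Ref. [2], run once with a suitable angle, is optimal among all one-qubit protocols up to a factor $1+O(\sqrt\varepsilon)$. This holds uniformly in the sample size and the prior, even when the competing protocol dissipates at every step.

## II. Problem Description and Computational Resources

Each query supplies an independent copy of

$$\rho_{\rm in}=(\tfrac12+\varepsilon^*)|0\rangle\langle0|+(\tfrac12-\varepsilon^*)|1\rangle\langle1|.$$

We identify $|0\rangle$ and $|1\rangle$ with sample values $x=+1$ and $x=-1$, so that $\mathbb E x=2\varepsilon^*$. As in Ref. [2], the hypotheses are:

- **Null hypothesis ($H_0$):** $\varepsilon^*=0$.
- **Alternative hypothesis ($H_1$):** $\varepsilon\le|\varepsilon^*|\le1/2$, for a given $\varepsilon>0$.

The Type I error $\alpha$ is the probability of rejecting a true $H_0$. The Type II error $\beta$ is the largest probability of accepting $H_0$ under $H_1$. The *simple alternative* is the single case $\varepsilon^*=+\varepsilon$. Throughout, $N$ is the number of queries and

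$$T=N\varepsilon^2 .$$

A protocol has the following resources.

1. **A $d$-level memory.** Its initial state is arbitrary but independent of the hypothesis. Nothing else, quantum or classical, is carried between queries.
2. **Time-dependent steps.** At step $t=1,\dots,N$, an arbitrary channel $\mathcal N_t$ acts on the sample and the memory. The sample is then discarded.
3. **One final measurement.** An arbitrary two-outcome measurement of the memory gives the decision.

**Definition 1** *[Reset].* Step $t$ is a *reset* if $\mathcal N_t$ is not unital, that is, if $\mathcal N_t(I)\neq I$.

Joint unitaries, their mixtures, and unread projective measurements are therefore free. This includes the strongly- and weakly-driven steps of Ref. [2], as well as swaps with the sample. A reset may be any channel. In these terms, the single-stage algorithm of Ref. [2] has $d=4$ and one reset per round, which overwrites the recorder and reinitializes the pointer.

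Choose one error type as the target. Let $\delta(N,d,r)$ be the infimum of the target error over protocols with at most $r$ resets whose other error is at most $1/2$. Our bounds on $\delta$ hold for either choice of target.

## III. Design Philosophy and Algorithmic Components

### A. Resonant Weak Driving

Write $R_P(\theta)=e^{-i\theta P/2}$ for a Pauli matrix $P$. The walk of Ref. [2] applies $R_Y(x\theta)$ to a pointer that starts in $|0\rangle$. Its response oscillates with the bias, so that protocol runs walks of many different lengths.

We instead use the familiar frequency selectivity of a Rabi pulse. A round has $L$ steps, starts in $|0\rangle$, and applies

$$U_x=R_X(\pi/L)\,R_Z(x\theta)\tag{1}$$

on sample $x$. Without bias, the $Z$ rotations nearly cancel and the pointer flips. A bias of either sign detunes the pulse and prevents the flip.

Let $f=|\langle1|U_{x_L}\cdots U_{x_1}|0\rangle|^2$ be the flip probability, which is a random function of the samples.

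**Lemma 1.** *Let $j\ge1$ be an integer and $g=L\theta^2$, with $\theta>0$ and $jg\le1/12$. Then*

$$\mathbb E(1-f)^j\le(4jg)^j\qquad\text{if }|\varepsilon^*|\le\frac1{2\sqrt L},\tag{2}$$

$$\mathbb E f^j\le\Big(\frac{25}{gL\varepsilon^2}\Big)^j\qquad\text{if }|\varepsilon^*|\ge\varepsilon.\tag{3}$$

The proof is in Appendix A.

### B. Multilevel Pointers and a Stop Level

The symmetric subspace of $j$ qubits has dimension $j+1$ and is invariant under $U_x^{\otimes j}$. A pointer with $j+1$ levels can therefore run $j$ copies of the walk on the same samples. It is found in $|0\rangle^{\otimes j}$ with probability $\mathbb E(1-f)^j$ and in $|1\rangle^{\otimes j}$ with probability $\mathbb Ef^j$. By Lemma 1, this gives $j$ powers of error suppression.

To multiply the suppression over several rounds, the memory only has to remember whether some round has failed. One absorbing level $|{\rm stop}\rangle$ suffices. The first round can use all $d$ levels and contributes $d-1$ powers. Every later round uses $d-1$ levels and contributes $d-2$ powers.

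### C. Rank as the Limiting Resource

The lower bound follows the same count in reverse. We propagate the final measurement backward in time, keeping it close to a projector. During unital steps, it can respond appreciably to the bias only if a new eigenvalue grows to order $1/T$. Rounding that eigenvalue up to one costs a factor of order $T$ and raises the rank.

Between resets, the rank can climb from $1$ to $d-1$ in at most $d-2$ such moves. A reset may lower it again. The move to rank $d$ happens at most once, because the adjoint of every channel fixes the identity. Appendix B turns this count into a proof.

## IV. Algorithm and Performance Analysis

Set

$$k=(r+1)(d-2)+1.$$

> **Algorithm 1: Hypothesis Testing with $r$ Resets**
>
> **Input:** $N,d,r,\varepsilon$, and the target error type.
>
> **Parameters:** $L=\lfloor N/(r+1)\rfloor$, $j_0=d-1$, and $j_1=\dots=j_r=d-2$. For a Type I target, set $c=0$ and $g=50k/(L\varepsilon^2)$. For a Type II target, set $c=1$ and $g=1/(12k)$. Set $\theta=\sqrt{g/L}$.
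>
> 1. Prepare $|0\rangle^{\otimes j_0}$.
> 2. For round $i=0,\dots,r$:
>    - For each of the next $L$ samples, apply $U_x^{\otimes j_i}$ on the symmetric subspace. For $i\ge1$, act trivially on the remaining level $|{\rm stop}\rangle$.
>    - If $i<r$, end the last step with the measure-and-prepare channel that sends $|c\rangle^{\otimes j_i}$ to $|0\rangle^{\otimes j_{i+1}}$ and its orthogonal complement to $|{\rm stop}\rangle$.
> 3. Measure the projector onto $|c\rangle^{\otimes j_r}$, and call the positive outcome *survival*.
>
> **Output:** On survival, answer $H_1$ if $c=0$ and $H_0$ if $c=1$. Otherwise give the opposite answer.

**Theorem 1** *[Value of a reset].* *Let $\varepsilon\le1/4$, $T\ge1$, $d\ge2$, and $r\ge0$. For either target error,*

$$\frac{[32(r+1)]^{-(r+1)}}{4\,[2816\,(r+1)\,d^2e^{5d\varepsilon}\,T]^{k}}\;\le\;\delta(N,d,r)\;\le\;\left[\frac{1200\,(r+1)^2d^2}{T}\right]^{k}.\tag{4}$$

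*In particular, $\delta=\Theta(T^{-k})$, with constants depending only on $d$ and $r$. The lower bound holds even for the simple alternative.*

Algorithm 1 attains the upper bound whenever that bound is below one (Appendix A). The lower bound is proved in Appendix B. Taking $d=3$, $r+1=\lceil\gamma\rceil$, and $T$ a large multiple of $\gamma^2$ gives the qutrit protocol announced in Sec. I. The explicit dependence on $r$ also determines the number of resets needed.

**Corollary 1.** *Fix $d\ge3$. There is a constant $C_d$ such that, for $\varepsilon\le1/4$, $\gamma\ge1$, and $T\ge C_d\gamma^3$, the least $r$ with $\delta(N,d,r)\le e^{-\gamma}$ satisfies $r+1=\Theta_d(1+\gamma/\ln T)$.*

*Proof.* Take $r+1=\lceil4\gamma/\ln T\rceil$. For large $C_d$, the bracket on the right of Eq. (4) is at most $T^{-1/4}$. Since $k\ge r+1$, this gives $\delta\le e^{-\gamma}$. Conversely, suppose $\delta\le e^{-\gamma}$. Either $r+1>\gamma$, or $r+1\le\gamma\le T$ and the left side of Eq. (4) gives $\gamma=O_d((r+1)\ln T)$. ∎

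The same argument settles the case in which both errors must be small and there are no resets.

**Theorem 2** *[No resets].* *Fix $d\ge2$, and let $\varepsilon\le1/4$, $T\ge1$, and $r=0$. For the simple alternative, the least value of $\max(\alpha,\beta)$ is $\Theta_d(T^{-\lfloor d/2\rfloor})$.*

For a qubit, Theorem 1 leaves open whether resets improve the constant, and whether a growing number of them improves the order. The next theorem rules out both in the weak-signal limit.

Give $H_0$ and $H_1$ the prior probabilities $u=(1+\xi)/2$ and $v=(1-\xi)/2$, and define

$$h(\psi,\xi)=\sqrt{\sin^2\psi+\xi^2\cos^2\psi},\qquad \mathcal R(T,\xi)=\frac12\Big[1-\max_{0\le\psi\le\pi/2}e^{-\psi^2/(2T)}h(\psi,\xi)\Big].\tag{5}$$

**Theorem 3** *[Optimality of the one-qubit walk].* *Consider the simple alternative. There is an absolute constant $C$ such that, for all $\varepsilon\le1/10$, $N\ge1$, and $\xi\in[-1,1]$:*

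*(a) Every protocol with $d=2$, with any number of resets, satisfies*

$$u\alpha+v\beta\ge\frac{\mathcal R(T,\xi)}{1+C\sqrt\varepsilon}.$$

*(b) For a suitable constant angle $\theta$ and final measurement, the reset-free walk $R_Y(x\theta)$ satisfies*

$$u\alpha+v\beta\le(1+C\varepsilon^2)\,\mathcal R(T,\xi).$$

The bounds are multiplicative, so they remain sharp when the error is very small.

**Corollary 2.** *Consider one memory qubit, unlimited resets, and the simple alternative. Let $\varepsilon\to0$ and $T\to\infty$ at any relative rate. The least value of $(\alpha+\beta)/2$ is asymptotic to $\pi^2/(16T)$. The least $\beta$ subject to $\alpha\le1/2$ is asymptotic to $\pi^2/(64T)$.*

Appendix C proves Theorem 3 and Corollary 2. Together with Theorem 1, they show that for weak signals three is the smallest memory dimension that allows superpolynomial suppression of the target error.

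## V. Learning Pauli Channels

Let $\lambda$ be an eigenvalue of an $n$-qubit Pauli channel and $\hat\lambda$ a guess for it. The encoding of Ref. [2] turns one channel query into one sample with

$$\varepsilon^*=\frac{\lambda-\hat\lambda}{2(1+|\hat\lambda|)}.$$

A precision $\varepsilon_p\le1$ thus corresponds to $\varepsilon=\varepsilon_p/4$. The framework of Refs. [1, 2] tests $4^n-1$ eigenvalues before measuring. Each test is required to have Type I error at most $8^{-n}$ and constant detection probability.

**Corollary 3.** *Let $n\ge2$, and consider tests of one eigenvalue in the model of Sec. II.*

*(a) Fix $d$ and a positive detection probability. A test with Type I error at most $8^{-n}$ and ${\rm poly}(n)/\varepsilon_p^2$ queries needs $\Omega(n/\log n)$ resets. With $O(1)$ resets, it needs $2^{\Omega(n)}/\varepsilon_p^2$ queries.*

*(b) A qutrit achieves Type I error at most $8^{-n}$ and detection probability at least $1/2$ with $O(n/\log n)$ resets and $O(n^3/\varepsilon_p^2)$ queries. Its rejection probability stays at most $8^{-n}$ whenever $|\lambda-\hat\lambda|\le c_0\varepsilon_p/n$, for an absolute constant $c_0>0$.*

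*Proof.* For (a), add idle steps if necessary so that $T\ge1$. Proposition 1 of Appendix B gives $n=O((r+1)\ln[2(r+1)T])$, which implies both claims.

For (b), run Algorithm 1 with a Type I target and

$$d=3,\qquad k=r+2=\lceil n\ln8/\ln n\rceil\le3n,\qquad L=\lceil5400n^2/\varepsilon^2\rceil.$$

Equation (A3) bounds the rejection probability by $n^{-k}\le8^{-n}$ whenever $|\varepsilon^*|\le1/(2\sqrt L)$. ∎

The double-stage algorithm of Ref. [2] uses $\Theta(n\log n/\varepsilon_p^2)$ resets per eigenvalue. Part (b) reaches the optimal order of resets, at the price of a higher power of $n$ in the query count and a narrower tolerance for small deviations. Part (a) concerns this subroutine and is not a bound on all Pauli learning protocols. Preparing the probe is counted as part of a query.

## VI. Discussion and Outlook

The benefit of removing entropy from a weakly-driven memory depends on how many levels it has. A qubit has no room to store an earlier outcome while running a new walk, and for weak signals no dissipative strategy improves appreciably on a single rotation walk. Each level beyond the second makes every reset worth one more power of $N\varepsilon^2$.

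Several questions remain open. We have not determined the joint decay orders of $\alpha$ and $\beta$ for $d\ge3$ and $r\ge1$, or the leading constants for $d\ge3$. The optimal one-qubit constant for the composite alternative is also unknown. Finally, our proofs use the fact that the two sample states commute. Since one qubit loses nothing on pure states [6], it would be interesting to see how Eq. (5) changes for noncommuting mixed samples.

## Appendix A: Analysis of the Walks

### 1. Proof of Lemma 1

Write $\|b\|_{2j}=(\mathbb E|b|^{2j})^{1/(2j)}$. We use the following inequality [11]. If $b$ and $y$ are bounded complex random variables with $\mathbb E[y\,|\,b]=0$, then

$$\|b+y\|_{2j}^2\le\|b\|_{2j}^2+(2j-1)\|y\|_{2j}^2.\tag{A1}$$

Its use for products of random matrices follows Ref. [12].

The hypothesis of the lemma implies $\theta\le1$. We have $\mathbb ER_Z(x\theta)=\varrho R_Z(\phi)$, where $0<\varrho\le1$ and

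$$\varrho\cos(\phi/2)=\cos(\theta/2),\qquad\varrho\sin(\phi/2)=2\varepsilon^*\sin(\theta/2).$$

Put $V=R_X(\pi/L)R_Z(\phi)$. Then $U_x=V(\varrho I+D_x)$, where $D_x=R_Z(x\theta-\phi)-\varrho I$. The matrix $D_x$ is diagonal, has mean zero, and has norm $|x-2\varepsilon^*|\sin(\theta/2)\le\theta$.

Let $|\chi_t\rangle=U_{x_t}\cdots U_{x_1}|0\rangle$. For a fixed unit vector $|e\rangle$, put $b_t=\langle e|V^{-t}|\chi_t\rangle$. Then

$$b_t=\varrho\,b_{t-1}+y_t,\qquad y_t=\langle e|V^{-(t-1)}D_{x_t}|\chi_{t-1}\rangle.\tag{A2}$$

The term $y_t$ has mean zero given the earlier samples.

*Proof of Eq. (2).* Take $|e\rangle=|1\rangle$. Then $b_0=0$ and $|y_t|\le\theta$, so Eq. (A1) gives $\|b_L\|_{2j}^2\le(2j-1)g$. Moreover,

$$\|V^L-R_X(\pi)\|\le L|\phi|/2\le2L|\varepsilon^*|\tan(\theta/2)\le\sqrt g.$$

Since $R_X(\pi)=-iX$, we get $\sqrt{1-f}\le|b_L|+\sqrt g$. Hence

$$\|\sqrt{1-f}\|_{2j}^2\le(\sqrt{2j-1}+1)^2g\le4jg.$$

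*Proof of Eq. (3).* Write $V=\cos\vartheta\,I-i\sin\vartheta\,\vec n\cdot\vec\sigma$ with $|\vec n|=1$. The trace of $V$ gives $\cos\vartheta=\cos(\pi/(2L))\cos(\phi/2)$, so

$$|\sin\vartheta|\ge|\sin(\phi/2)|\ge2\varepsilon\sin(\theta/2).$$

The off-diagonal entry gives $|\sin\vartheta|\sqrt{1-n_z^2}=\sin(\pi/(2L))$. Using $\sin(\theta/2)\ge\theta\sin(1/2)$, we obtain

$$\sqrt{1-n_z^2}\le\frac{\pi}{4L\varepsilon\sin(\theta/2)}\le\zeta:=\frac5{3L\varepsilon\theta}.$$

Choose an eigenvector $|e\rangle$ of $V$ with $|\langle0|e\rangle|^2=(1-|n_z|)/2\le\zeta^2$. Then $|b_t|=|\langle e|\chi_t\rangle|$, so $|b_0|\le\zeta$ and $|\langle1|\chi_t\rangle|\le|b_t|+\zeta$. Because $D_x$ is diagonal,

$$|y_t|\le\theta\big(|\langle0|e\rangle|+|\langle1|\chi_{t-1}\rangle|\big)\le\theta(|b_{t-1}|+2\zeta).$$

We claim that $\|b_t\|_{2j}\le2\zeta$ for all $t\le L$. If this holds at all earlier times, Eqs. (A1) and (A2) give

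$$\|b_t\|_{2j}^2\le\zeta^2+2jt\theta^2(4\zeta)^2\le(1+32/12)\zeta^2\le4\zeta^2.$$

Therefore $\|\sqrt f\|_{2j}^2\le9\zeta^2=25/(gL\varepsilon^2)$. ∎

### 2. Upper bound in Theorem 1

We may assume $T\ge1200(r+1)^2d^2$, since the bound is otherwise trivial. Then $L\varepsilon^2\ge T/(2(r+1))\ge600dk$. For either target, this gives $j_ig\le1/12$ in every round.

The rounds use independent samples, and $\sum_ij_i=k$. For a Type I target, the survival probability is $\prod_i\mathbb E(1-f)^{j_i}$, which is at least $1-k\,\mathbb Ef$. Lemma 1 gives

$$\alpha\le(4dg)^k=\Big(\frac{200dk}{L\varepsilon^2}\Big)^k,\qquad\beta\le\frac{25k}{gL\varepsilon^2}=\frac12.\tag{A3}$$

These bounds require only $L\varepsilon^2\ge600dk$. The first also bounds the rejection probability for every $|\varepsilon^*|\le1/(2\sqrt L)$.

For a Type II target, the survival probability is $\prod_i\mathbb Ef^{j_i}$, which is at least $1-k\,\mathbb E(1-f)$. Hence

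$$\beta\le\Big(\frac{300k}{L\varepsilon^2}\Big)^k,\qquad\alpha\le4kg=\frac13.$$

Since $k\le(r+1)d$, both target errors satisfy the upper bound in Eq. (4). ∎

### 3. Upper bound in Theorem 2

Start in $|0\rangle^{\otimes(d-1)}$ and apply $R_Y(x\theta)^{\otimes(d-1)}$ at every step, with $\theta=\pi/(2N\varepsilon)$. The total angle $\Theta=\theta\sum_tx_t$ has mean $0$ under $H_0$ and mean $\pi$ under the simple alternative. Equation (A1) gives $\|\Theta-\mathbb E\Theta\|_{2j}^2\le2\pi^2j/T$ for every $j\ge1$.

Measure the number of ones. Given $\Theta$, it is binomial with parameters $d-1$ and $\sin^2(\Theta/2)$. Reject $H_0$ if it is at least $j=\lfloor d/2\rfloor$. A union bound gives

$$\alpha\le\binom{d-1}{j}\mathbb E_{H_0}\Big(\frac\Theta2\Big)^{2j}=O_d(T^{-j}),$$

$$\beta\le\binom{d-1}{d-j}\mathbb E_{H_1}\Big(\frac{\Theta-\pi}2\Big)^{2(d-j)}=O_d(T^{-(d-j)}).$$

Both are $O_d(T^{-\lfloor d/2\rfloor})$. ∎

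## Appendix B: Lower Bounds from Counting Resets

Let $\Phi_{t,x}(\cdot)={\rm Tr}_{\rm in}\,\mathcal N_t(|x\rangle\langle x|\otimes\cdot)$. For a distribution $p$ on $\{\pm1\}$, write $\Phi_{t,p}=\sum_xp_x\Phi_{t,x}$. A star denotes the adjoint map.

In this appendix, $p$ and $q$ are the sample distributions for $\varepsilon^*=0$ and $\varepsilon^*=\varepsilon$, *in either order*. The corresponding memory states are $\rho_t$ and $\sigma_t$, with $\rho_0=\sigma_0$. We assume $\varepsilon\le1/4$, so that

$$|p_+-q_+|=\varepsilon,\qquad p_+p_-\ge\tfrac3{16},\qquad\tfrac12\le q_x/p_x\le2.\tag{B1}$$

Set $\Lambda=e^{5d\varepsilon}$.

**Proposition 1.** *Suppose that $T\ge1$ and the protocol has at most $r$ resets. If $0\le E\le I$ and ${\rm Tr}\,\sigma_NE\ge w>0$, then*

$${\rm Tr}\,\rho_NE\ge\frac w2\left[\frac{w}{16(r+1)}\right]^{r+1}\left[\frac{w^2}{704(r+1)d^2\Lambda T}\right]^k.$$

*If $r=0$ and $E$ is a projector of rank $j$, then $k$ may be replaced by $d-j$.*

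### 1. A stretch of unital steps

The next lemma bounds the sensitivity of an effect that stays close to a projector. The backward potential is analogous to the weight lemma for regular branching programs [13]. The reference matrix $\Gamma$ is, up to normalization, the limiting state of heat-bath algorithmic cooling [14]. It accounts for any cooling performed by the samples themselves.

**Lemma 2.** *Suppose that steps $s+1,\dots,t$ are unital and $A_t$ is a projector of rank $j$. For $s<i\le t$, put*

$$A_{i-1}=\Phi_{i,p}^*(A_i),\qquad D_i=(\Phi_{i,+}^*-\Phi_{i,-}^*)(A_i).$$

*If all but the $j$ largest eigenvalues of $A_s$ are at most $\eta$, then $\sum_i{\rm Tr}\,D_i^2\le11d\Lambda\eta$.*

*Proof.* Let $\kappa=p_{\max}/p_{\min}\le e^{5\varepsilon}$ and $\Gamma={\rm diag}(1,\kappa,\dots,\kappa^{d-1})$. Let $\mathcal K$ be the set of Hermitian matrices majorized by $\Gamma$, which is the convex hull of the unitary orbit of $\Gamma$. Every member of $\mathcal K$ lies between $I$ and $\Lambda I$.

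We first show that $\Phi_{i,p}$ preserves $\mathcal K$. Since $p_{\min}\kappa^l=p_{\max}\kappa^{l-1}$, the $2m$ largest eigenvalues of ${\rm diag}(p)\otimes\Gamma$ have the same sum as the $m$ largest eigenvalues of $\Gamma$. For a rank-$m$ projector $\Pi$, the operator $\mathcal N_i^*(I\otimes\Pi)$ lies between $0$ and $I$, and it has trace $2m$ because $\mathcal N_i$ is unital. Thus ${\rm Tr}[\Pi\,\Phi_{i,p}(U\Gamma U^\dagger)]$ is at most that sum for every unitary $U$. The trace is preserved, so $\Phi_{i,p}(U\Gamma U^\dagger)\in\mathcal K$. Convexity gives the claim.

Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $A_s$, which lie in $[0,1]$. Choose $\Omega_s\in\mathcal K$ with eigenvalue $\kappa^{l-1}$ on the $l$th eigenvector of $A_s$, and set $\Omega_i=\Phi_{i,p}(\Omega_{i-1})$. Then

$$\sum_l\kappa^{l-1}a_l={\rm Tr}\,\Omega_sA_s={\rm Tr}\,\Omega_tA_t\ge\sum_{l\le j}\kappa^{l-1}.$$

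The last step holds because $\Omega_t\in\mathcal K$ and $A_t$ is a rank-$j$ projector. Rearranging gives

$$\sum_{l\le j}\kappa^{l-1}(1-a_l)\le\sum_{l>j}\kappa^{l-1}a_l\le d\Lambda\eta,$$

and hence

$${\rm Tr}\,\Omega_s(A_s-A_s^2)\le2d\Lambda\eta.\tag{B2}$$

The Kadison–Schwarz inequality gives

$$\Phi_{i,p}^*(A_i^2)\ge\sum_xp_x\,[\Phi_{i,x}^*(A_i)]^2=A_{i-1}^2+p_+p_-D_i^2.$$

Take the trace against $\Omega_{i-1}\ge I$ and sum over $i$. Since $A_t^2=A_t$,

$$p_+p_-\sum_i{\rm Tr}\,D_i^2\le{\rm Tr}\,\Omega_tA_t-{\rm Tr}\,\Omega_sA_s^2={\rm Tr}\,\Omega_s(A_s-A_s^2).$$

Equations (B1) and (B2) finish the proof. ∎

### 2. Proof of Proposition 1

For $0\le A\le I$, let $[A]_\eta$ be the spectral projector onto the eigenvalues that are at least $\eta$. It satisfies

$$A-\eta I\le[A]_\eta\le A/\eta.\tag{B3}$$

Set

$$\eta_0=\frac w{8(r+1)},\qquad\eta_1=\frac{w^2}{176(r+1)d^2\Lambda T}.$$

Start with the *coarse rounding* $A_N=[E]_{\eta_0}$. For $t=N,\dots,1$, let $j$ be the rank produced by the most recent rounding, and define $A_{t-1}$ as follows.

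- **Coarse rounding.** If step $t$ is a reset, set $A_{t-1}=[\Phi_{t,q}^*(A_t)]_{\eta_0}$.
- **Fine rounding.** If step $t$ is unital and $\Phi_{t,p}^*(A_t)$ has more than $j$ eigenvalues that are at least $\eta_1$, set $A_{t-1}=[\Phi_{t,q}^*(A_t)]_{\eta_1/2}$.
- **Ordinary step.** Otherwise, set $A_{t-1}=\Phi_{t,p}^*(A_t)$.

*Number of roundings.* By Eq. (B1), $\Phi_{t,q}^*(A_t)\ge\frac12\Phi_{t,p}^*(A_t)$, so each fine rounding raises $j$. If $j$ is ever $0$ or $d$, the operator is $0$ or $I$. It then keeps that value, even through resets, and no further fine rounding occurs.

There are at most $r+1$ coarse roundings. After each one and before the next, at most $d-2$ fine roundings end at a rank below $d$. In the whole process, at most one fine rounding ends at rank $d$. Thus there are at most $k$ fine roundings, and at most $(r+1)d$ roundings in total. If $r=0$ and $E$ is a rank-$j$ projector, there are at most $d-j$ fine roundings.

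*Expectation under $p$.* An ordinary step leaves ${\rm Tr}\,\rho_tA_t$ unchanged. By Eqs. (B1) and (B3), a coarse rounding multiplies it by at most $2/\eta_0$, and a fine rounding by at most $4/\eta_1$. Therefore

$${\rm Tr}\,\rho_0A_0\le(2/\eta_0)^{r+1}(4/\eta_1)^k\,{\rm Tr}\,\rho_NE.\tag{B4}$$

*Expectation under $q$.* By Eq. (B3), the roundings together lower ${\rm Tr}\,\sigma_tA_t$ by at most $(r+1)\eta_0+k\eta_1/2\le w/4$. An ordinary step changes it by at most $\varepsilon\sqrt{{\rm Tr}\,D_t^2}$, with $D_t$ as in Lemma 2.

Every maximal run of ordinary steps starts from a projector and satisfies Lemma 2 with $\eta=\eta_1$. There are at most $(r+1)d$ such runs. By the Cauchy–Schwarz inequality, their total effect is at most

$$\varepsilon\sqrt{N\cdot(r+1)d\cdot11d\Lambda\eta_1}=w/4.$$

Hence ${\rm Tr}\,\sigma_0A_0\ge w/2$. Since $\sigma_0=\rho_0$, Eq. (B4) proves the proposition. ∎

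### 3. Lower bounds in Theorems 1 and 2

For Theorem 1, let $p$ be the distribution under which the target error occurs, and let $E$ be the effect that announces the other hypothesis. Apply Proposition 1 with $w=1/2$.

For Theorem 2, we may assume $\alpha,\beta\le1/4$. Let $E$ be the effect that rejects $H_0$, and let $\Pi=[E]_{1/2}$ have rank $j$. Since $\Pi\le2E$ and $I-\Pi\le2(I-E)$, this projective test has errors at most $2\alpha$ and $2\beta$.

Apply Proposition 1 with $w=1/2$ to $\Pi$, and then to $I-\Pi$ with $p$ and $q$ exchanged. This gives $\alpha=\Omega_d(T^{-(d-j)})$ and $\beta=\Omega_d(T^{-j})$. Finally, $\min(j,d-j)\le\lfloor d/2\rfloor$. ∎

## Appendix C: Optimality of the One-Qubit Walk

For final states $\rho$ and $\sigma$, the least value of $u\alpha+v\beta$ is $\frac12(1-\|u\rho-v\sigma\|_1)$ [15]. For qubits with Bloch vectors $\vec a$ and $\vec b$,

$$\|u\rho-v\sigma\|_1=\max\{|u\vec a-v\vec b|,\ |u-v|\}.\tag{C1}$$

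We track this quantity for all priors at once, as in the Alberti–Uhlmann comparison of qubit pairs [16]. Planar Bloch vectors are written as complex numbers, so that $h(\psi,\xi)=|ue^{i\psi}-ve^{-i\psi}|$.

### 1. A comparison family

Let $\mu=\varepsilon/(1-\varepsilon)\le1/9$. Suppose that $x'$ has mean $+\mu$ under $H_0$ and $-\mu$ under $H_1$. Output $+1$ with probability $\varepsilon$, and $-x'$ otherwise. The output has mean $0$ or $2\varepsilon$, respectively. This preprocessing can be absorbed into the channels, so it suffices to prove part (a) for

$$p_x=\tfrac12(1+\mu x)\ \text{ under }H_0,\qquad q_x=\tfrac12(1-\mu x)\ \text{ under }H_1.$$

Define $\psi_0\in(0,\pi/3]$ and $\tau$ by

$$\sin^2\psi_0=\frac{6\mu}{1-\mu},\qquad\tau=\frac{\mu^2}{1-\mu}.$$

We compare the protocol with idealized walks that have a head start of angle $\psi_0$:

$$z_{S,\psi}=e^{-(\psi-\psi_0)^2/(2S)}e^{i\psi},\qquad B_S(\xi)=\max_{\psi_0\le\psi\le\pi/2}|uz_{S,\psi}-v\bar z_{S,\psi}|.$$

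For $S=0$, the family consists of $e^{i\psi_0}$ alone. For every $S$, we have $B_S(\xi)\ge h(\psi_0,\xi)$.

For $S>0$, allowing all real $\psi$ does not change the maximum. Indeed, $h$ is even and $\pi$-periodic in $\psi$ and nondecreasing on $[0,\pi/2]$. Replacing $\psi$ by $\min\{\pi/2,\ \psi_0+|\psi-\psi_0|\}$ therefore lowers neither $h$ nor the Gaussian factor.

The maximizing angle depends on the prior. Nevertheless, a qubit pair that lies below $B_S$ lies below a single member of the family.

**Lemma 3.** *Suppose that $|u\vec a-v\vec b|\le B_S(\xi)$ for all $\xi\in[-1,1]$. Then there is one $z=z_{S,\psi}$ such that $|u\vec a-v\vec b|\le|uz-v\bar z|$ for all $u,v\ge0$.*

*Proof.* By homogeneity, it suffices to treat $u+v=1$. The case $S=0$ is immediate, so let $S>0$. Put $y=\xi^2$, $\vec s=(\vec a-\vec b)/2$, and $\vec m=(\vec a+\vec b)/2$. The function

$$M(y)=\max_\pm|\vec s\pm\sqrt y\,\vec m|^2=|\vec s|^2+y|\vec m|^2+2\sqrt y\,|\vec s\cdot\vec m|$$

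is concave on $[0,1]$. Since $B_S$ is even, we have $M\le G$, where

$$G(y)=\max_{\psi_0\le\psi\le\pi/2}\ell_\psi(y),\qquad\ell_\psi(y)=e^{-(\psi-\psi_0)^2/S}\,[y+(1-y)\sin^2\psi].$$

Each $\ell_\psi$ is affine in $y$.

The maximizer is unique for every $y$. For $y=1$ it is $\psi_0$. For $y<1$ and $\psi_0<\psi<\pi/2$,

$$\frac{\partial_\psi\ln\ell_\psi(y)}{\psi-\psi_0}=\frac{\sin2\psi}{\psi-\psi_0}\cdot\frac{1-y}{y+(1-y)\sin^2\psi}-\frac2S.$$

Both factors of the product are positive and strictly decreasing in $\psi$. For the first, this follows from the concavity of $\sin2\psi$ and from $\sin2\psi_0>0$. Thus $\ell_\psi(y)$ has a single peak in $\psi$.

A maximum of a compact, continuous family of affine functions is differentiable wherever the maximizer is unique, and the maximizing line is its tangent [17]. This applies to $G$ on all of $[0,1]$, with one-sided derivatives at the endpoints.

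Let $y_0$ minimize $G-M$, and let $\psi$ be the maximizer at $y_0$. For $y\in[0,1]$ and $0<\eta\le1$, put $y_\eta=y_0+\eta(y-y_0)$. Concavity and the choice of $y_0$ give

$$M(y)-M(y_0)\le\frac{M(y_\eta)-M(y_0)}\eta\le\frac{G(y_\eta)-G(y_0)}\eta.$$

Letting $\eta\to0$ and using $M(y_0)\le G(y_0)$ yields

$$M(y)\le G(y_0)+G'(y_0)(y-y_0)=\ell_\psi(y).$$

Since $\ell_\psi(\xi^2)=|uz_{S,\psi}-v\bar z_{S,\psi}|^2$, the lemma follows. ∎

### 2. One step of an arbitrary protocol

**Lemma 4.** *For the sample distributions $p$ and $q$ above, every one-qubit protocol satisfies $\|u\rho_t-v\sigma_t\|_1\le B_{t\tau}(\xi)$ for all $t$ and $\xi$.*

*Proof.* At $t=0$, the left side is $|\xi|\le h(\psi_0,\xi)$. Assume the claim at time $t$. Put $S=t\tau$, take $z=z_{S,\psi}$ from Lemma 3, and write $F(\xi)=|uz-v\bar z|$. This function is 1-Lipschitz in $\xi$.

Fix $\xi$, and define

$$c_x=up_x+vq_x,\qquad\xi_x=\frac{up_x-vq_x}{c_x}=\frac{\xi+\mu x}{1+\mu x\xi}.$$

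The weights $c_x$ sum to one, and

$$|\xi_x-\xi|\le\Delta:=\frac{\mu(1-\xi^2)}{1-\mu}=\frac{(1-\xi^2)\sin^2\psi_0}6.$$

Channels contract the trace norm, so Eq. (C1) and Lemma 3 give

$$\|u\rho_{t+1}-v\sigma_{t+1}\|_1\le\sum_x\|up_x\rho_t-vq_x\sigma_t\|_1\le\sum_xc_x\max\{F(\xi_x),|\xi_x|\}.\tag{C2}$$

Let $h_0=h(\psi_0,\xi)$. Since $h_0^2-\xi^2=6\Delta$ and $h_0+|\xi|\le2$, we have $h_0\ge|\xi|+3\Delta$.

*Case 1: $F(\xi)\le h_0-\Delta$.* Both maxima in Eq. (C2) are at most $h_0\le B_{S+\tau}(\xi)$, as required.

*Case 2: $F(\xi)>h_0-\Delta$.* Now $F(\xi_x)\ge|\xi|+\Delta\ge|\xi_x|$ for both values of $x$. With $P=uz-v\bar z$ and $Q=uz+v\bar z$, the right side of Eq. (C2) equals

$$\tfrac12|P+\mu Q|+\tfrac12|P-\mu Q|.$$

Here $|Q|\le1$ and $|P|\ge h_0-\Delta\ge\frac56\sin\psi_0\ge2\sqrt\mu$. The arguments of $P\pm\mu Q$ therefore differ from that of $P$ by at most $\arcsin(\sqrt\mu/2)$.

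Choose $\vartheta$ with $|\vartheta|\le\arcsin(\sqrt\mu/2)$ so that $e^{i\vartheta}(P+\mu Q)$ and $e^{-i\vartheta}(P-\mu Q)$ have the same argument. The expression above then equals

$$|P\cos\vartheta+i\mu Q\sin\vartheta|=|uz'-v\bar z'|,\qquad z'=z(\cos\vartheta+i\mu\sin\vartheta).$$

The bound has become one further step of a rotation walk.

Write $\cos\vartheta+i\mu\sin\vartheta=\varrho e^{i\phi}$ with $|\phi|<\pi/2$. Since $|\phi|\le\mu|\tan\vartheta|$,

$$-\ln\varrho^2\ge(1-\mu^2)\sin^2\vartheta\ge(1-\mu^2)\Big(1-\frac\mu4\Big)\frac{\phi^2}{\mu^2}\ge\frac{\phi^2}\tau.$$

The Cauchy–Schwarz inequality now gives

$$-2\ln|z'|\ge\frac{(\psi-\psi_0)^2}S+\frac{\phi^2}\tau\ge\frac{(\psi+\phi-\psi_0)^2}{S+\tau},$$

where the first fraction is omitted if $S=0$. The argument of $z'$ is $\psi+\phi$, so $|uz'-v\bar z'|\le B_{S+\tau}(\xi)$. ∎

### 3. Proof of Theorem 3(a)

Lemma 4 gives $u\alpha+v\beta\ge\frac12(1-B_S(\xi))$, where

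$$S=N\tau=\frac{T}{(1-\varepsilon)(1-2\varepsilon)}.$$

It remains to remove the head start. Let $\psi$ attain $B_S(\xi)$. Put $\nu=1-2\psi_0/\pi\ge1/3$ and $\psi'=(\psi-\psi_0)/\nu\in[0,\pi/2]$. Then $0\le\psi-\psi'\le\psi_0$. Also $\pi/2-\psi'=(\pi/2-\psi)/\nu$, so concavity of the sine gives $\cos\psi'\le\nu^{-1}\cos\psi$.

Write $h=h(\psi,\xi)$ and $h'=h(\psi',\xi)$. We have $1-h=(1-\xi^2)\cos^2\psi/(1+h)$, and $h(\cdot,\xi)$ is 1-Lipschitz. It follows that

$$1-h'\le K(1-h),\qquad K:=\frac{(1+\psi_0)S}{\nu^2T}=1+O(\sqrt\varepsilon).$$

The exponents $J=(\psi-\psi_0)^2/(2S)$ and $J'=\psi'^2/(2T)$ satisfy $J\le J'\le KJ$. Therefore

$$2\mathcal R\le(1-e^{-J'})+e^{-J'}(1-h')\le K\big[(1-e^{-J})+e^{-J}(1-h)\big]=K\,(1-B_S(\xi)).$$

This proves part (a). ∎

### 4. Proof of Theorem 3(b)

Let $\psi$ attain the maximum in Eq. (5). If $\psi=0$, guessing the more likely hypothesis attains $\mathcal R$. Otherwise, the first-order condition gives

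$$\psi/T\le\partial_\psi\ln h\le\cot\psi\le1/\psi.$$

Hence $J:=\psi^2/(2T)\le1/2$ and $2\psi/N\le2\varepsilon$.

Choose $\theta\in(0,\pi/2)$ with $2\varepsilon\tan\theta=\tan(2\psi/N)$. On the original samples, the walk ends with the Bloch vectors

$$a=\cos^N\theta,\qquad b=(\cos\theta+2i\varepsilon\sin\theta)^N=a\,\sec^N(2\psi/N)\,e^{2i\psi}.\tag{C3}$$

We have

$$a\ge e^{-(N/2)\tan^2\theta}=e^{-J(1+O(\varepsilon^2))},\qquad\sec^N(2\psi/N)=1+O(\varepsilon^2J).$$

Thus $|ua-vb|\ge e^{-J}h(\psi,\xi)-O(\varepsilon^2J)$. Since $2\mathcal R\ge1-e^{-J}\ge J/2$, the optimal measurement has risk at most $(1+O(\varepsilon^2))\mathcal R$. ∎

### 5. Proof of Corollary 2

For $\xi=0$, the maximizer in Eq. (5) satisfies $\psi\tan\psi=T$. Thus $\psi=\pi/2-O(1/T)$ and $T\mathcal R\to\pi^2/16$. Theorem 3 gives the first claim.

For the second claim, take $u=\pi/(8T)$. Expanding Eq. (5) uniformly in $\psi$ gives

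$$T\mathcal R\to\min_{0\le\psi\le\pi/2}\Big(\frac{\psi^2}4+\frac\pi8\cos^2\psi\Big)=\frac{\pi^2}{64}+\frac\pi{16},$$

with the minimum at $\psi=\pi/4$. If $\alpha\le1/2$, then $Tu\alpha\le\pi/16$, so Theorem 3(a) gives $T\beta\ge\pi^2/64-o(1)$.

Conversely, use Eq. (C3) with $\psi=\pi/4$ and measure along $b$. Then $\alpha=1/2$ and $\beta=(1-|b|)/2\le(1+o(1))\pi^2/(64T)$. ∎

## References

[1] S. Chen and W. Gong, Efficient Pauli channel estimation with logarithmic quantum memory, PRX Quantum **6**, 020323 (2025).

[2] Y.-Z. Wang, Y.-R. Xiao, M.-Y. Li, S. Wu, and Z.-B. Chen, Weakly-driven quantum walks for memory-constrained Pauli channel learning, arXiv:2509.07702.

[3] M. E. Hellman and T. M. Cover, Learning with finite memory, Ann. Math. Stat. **41**, 765 (1970).

[4] T. M. Cover, Hypothesis testing with finite statistics, Ann. Math. Stat. **40**, 828 (1969).

[5] S. Aaronson and A. Drucker, Advice coins for classical and quantum computation, arXiv:1101.5355.

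[6] R. Blume-Kohout, S. Croke, and M. Zwolak, Sci. Rep. **3**, 1800 (2013); arXiv:1201.6625.

[7] R. Vence-Nogueira, Doubly exponential quantum channel discrimination with one qubit of memory, arXiv:2612.49008.

[8] M. Ben-Or, D. Gottesman, and A. Hassidim, Quantum refrigerator, arXiv:1301.1995.

[9] M. Baumann, J. Stein, and C. Linnhoff-Popien, The fundamental memory ceiling of noisy quantum reservoirs, arXiv:2610.26228.

[10] S. Zhou, Limits of noisy quantum metrology with restricted quantum controls, arXiv:2402.18765.

[11] É. Ricard and Q. Xu, A noncommutative martingale convexity inequality, Ann. Probab. **44**, 867 (2016).

[12] D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward, Matrix concentration for products, Found. Comput. Math. **22**, 1767 (2022).

[13] M. Braverman, A. Rao, R. Raz, and A. Yehudayoff, Pseudorandom generators for regular branching programs, SIAM J. Comput. **43**, 973 (2014).

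[14] N. A. Rodríguez-Briones and R. Laflamme, Achievable polarization for heat-bath algorithmic cooling, Phys. Rev. Lett. **116**, 170501 (2016).

[15] C. W. Helstrom, *Quantum Detection and Estimation Theory* (Academic Press, 1976).

[16] P. M. Alberti and A. Uhlmann, A problem relating to positive linear maps on matrix algebras, Rep. Math. Phys. **18**, 163 (1980).

[17] J. M. Danskin, The theory of max-min, with applications, SIAM J. Appl. Math. **14**, 641 (1966).
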